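# Maximum Observation Time in the Reconnaissance Game with Half-Planar Target and Retreat Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long an Intruder can stay in a target half-plane if it must then reach a disjoint retreat half-plane without being captured by a faster Defender. The agents have simple motion in the plane, the capture radius is arbitrary, the Intruder starts between the two regions, and strategies are nonanticipative. We obtain the Value and a pair of equilibrium strategies explicitly. In contrast with the closest-approach game of Lee and Bakolas, the open-loop solution falls short of the Value on an open set of initial states, which we determine exactly. On this set the Intruder gains by checking once whether the Defender is to its left or right. The gain is at most a factor of $\sqrt2$, and no smaller constant works for all speed ratios and initial states. A second, identical Defender launched from the same point cancels the gain exactly.

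## I. Introduction

A reconnaissance vehicle usually needs time over its target. It must divide its lead over the interceptor among three tasks: getting in, observing, and getting out. This paper shows that observation changes the nature of the problem. While observing, the vehicle can flee along the target's edge in either direction, and it may profit from postponing that choice.

*Literature review*: Lee and Bakolas [1] solved the reconnaissance game with half-planar target and retreat regions and point capture, using a decomposition into phases that they credit to Plante. Their payoff is the Intruder's closest approach to the target. They derive an open-loop solution and verify it with the Hamilton-Jacobi-Isaacs (HJI) equation. When the Intruder can enter the target, this payoff no longer distinguishes between safe visits, and they note that solutions may then be non-unique. We study those states.

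Observation time was maximized in [2] against a fixed-course vehicle, which is a one-player problem. General decomposition formulas for sequential reach-avoid games appear in [3]. For one-way target guarding against a faster pursuer without obstacles, the open-loop geometric solution is correct [4], [5], although naive feedback can fail near a dispersal surface [4] and obstacles can invalidate the solution [5].

Our observation phase is a version of Isaacs' wall pursuit game [6], [7] with a different terminal set. We treat it by the classical averaging strategy for simple-motion games with convex terminal sets [8]. Building winning sets backward from sums and differences of convex sets is due to Pontryagin [9]. A pursuer whose position is an affine function of its opponent's, as in our approach phase, also appears in [10].

*Statement of contributions*: Under the assumptions of Section II, we solve the observation-time game (Theorem 1). We determine exactly where the open-loop solution fails (Theorem 2) and give sharp multiplicative and additive bounds on its error (Theorem 3). Lastly, we show that it is the true Value against two or more identical Defenders that start together (Theorem 4). To our knowledge, this game has not been solved before. The main tool is to use the Intruder's height as a clock, which reduces the approach and the retreat to Minkowski addition of one fixed ellipse.

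*Outline*: Section II formulates the game. Sections III–V solve its three phases in reverse order. Section VI treats several Defenders, Section VII gives an example, and Section VIII concludes.

## II. Problem Formulation

The Intruder $I=(x_I,y_I)$ and the Defender $D=(x_D,y_D)$ move in $\mathbb R^2$ according to
$$\dot I=u,\quad |u|\le1,\qquad \dot D=v,\quad |v|\le\alpha,$$
where $\alpha>1$ and the inputs are measurable. (In [1] the speeds are fixed. Here they are bounded.) The target and retreat regions are $\mathcal T=\{y\ge l\}$ and $\mathcal R=\{y\le0\}$. As in [1], the initial positions satisfy $0<y_I^0<l$ and $y_D^0>0$. We write $h=l-y_I^0$.

Let $r\ge0$ be the capture radius and $t_f$ the first time at which $y_I=0$. A play is *safe* if $t_f<\infty$ and $|I-D|>r$ for all $t<t_f$. Thus ties on $\partial\mathcal R$ go to the Intruder. The payoff of a safe play that meets $\mathcal T$ is the observation time
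$$J=\operatorname{meas}\{t\le t_f: y_I(t)\ge l\}.$$
All other plays have $J=-\infty$.

Strategies are nonanticipative. In particular, the Defender may use the Intruder's current velocity, as in [5]. A number $V$ is the *Value* if the Intruder can ensure $J\ge V$, and the Defender can ensure $J\le V$, against every input of the opponent. Our Intruder strategies read the state at most once after the start, at a predetermined time. They therefore generate a unique play against any Defender strategy.

Put $\mathbf i=(1,0)$ and introduce the reduced state
$$z=(x_D-x_I,\ y_D),\qquad \dot z=v-u_1\mathbf i .$$
Throughout, $n$ denotes a unit vector and $B$ the closed unit disk. The ellipse
$$E=\Big\{(a,b):\frac{a^2}{\alpha^2-1}+\frac{b^2}{\alpha^2}\le1\Big\}$$
has support function $\sigma(n)=\sqrt{\alpha^2-n_1^2}$. For $L>0$, define
$$K(L)=rB+LE,\qquad U_L(z)=\max_{|n|=1}\frac{n\cdot z-r-L\sigma(n)}{\alpha-|n_1|}.\tag{1}$$
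The function $U_L$ is convex, and even in each coordinate. Comparing support functions gives, for $\tau\ge0$,
$$U_L(z)<0\iff z\in\operatorname{int}K(L),\tag{2}$$
$$U_L(z)\le\tau\iff z\pm\tau\mathbf i\in K(L)+\alpha\tau B\ \text{ for both signs}.\tag{3}$$

The Intruder will use three unit velocities, with the convention $\operatorname{sgn}0=1$:
$$u^{\rm up}(n)=\frac{(-n_1,\sigma(n))}{\alpha},\quad u^{\rm run}(n)=(-\operatorname{sgn}n_1,0),\quad u^{\rm down}(n)=\frac{(-n_1,-\sigma(n))}{\alpha}.$$

**Lemma 1.**

(a) If $|u|\le1$, then $|n_1u_1|+\sigma(n)|u_2|\le\alpha$. Consequently $|u_1\mathbf i\pm u_2e|\le\alpha$ for all $e\in E$.

(b) Whatever the Defender does, $\frac{d}{dt}(n\cdot z)\ge-\sigma(n)|\dot y_I|$ under $u^{\rm up}(n)$ or $u^{\rm down}(n)$, and $\frac{d}{dt}(n\cdot z)\ge-(\alpha-|n_1|)$ under $u^{\rm run}(n)$.

(c) If $y_I>0$ and $n\cdot z\ge r+y_I\sigma(n)$, then $|D-I|>r$.

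*Proof.* Part (a) follows from the Cauchy–Schwarz inequality and $|n\cdot e|\le\sigma(n)$. For (b), substitute the three velocities into $n\cdot\dot z\ge-\alpha-n_1u_1$. For (c), note that $n\cdot(D-I)=n\cdot z-n_2y_I$ and $\sigma(n)>|n_2|$. ∎

We call the approach, the observation and the retreat Phases I, II and III. The Defender's guarantees will hold for all Intruder paths, including those that go deep into $\mathcal T$ or enter it repeatedly.

## III. Phase III: Retreat Phase

**Lemma 2.** Suppose that $y_I(t_0)\ge l$ and $z(t_0)\in K(l)$. The Defender has a strategy under which every safe play is outside $\mathcal T$ at all times after $t_0$. If $z(t_0)\in\operatorname{int}K(l)$, it has a strategy under which no play is safe.

*Proof.* Write $z(t_0)=b+N_0e$ with $|b|\le r$, $e\in E$ and $0<N_0\le l$. In the interior case, choose $N_0<l$. The Defender uses
$$v=u_1\mathbf i-\kappa e,\qquad \kappa=\max\{|u_2|,\ 1-1/\alpha\}.$$
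This is admissible by Lemma 1(a) and the bound $|e|\le\alpha$. It gives $z=b+N(t)e$ with $\dot N=-\kappa$, until the time $t_1$ at which $N=0$. On $[t_0,t_1]$ the difference $y_I-N$ is nonnegative and nondecreasing, so $t_1\le t_f$.

If $y_I(t_1)=0$, then $y_I\equiv N$ on this interval. This forces $N_0=l$, $t_1=t_f$, and $y_I<l$ after $t_0$.

If $y_I(t_1)>0$, the Defender switches to $v=(u_1,\alpha-1)$. Then
$$D-I=b+\big(0,\ (\alpha-1)(t-t_1)-y_I(t)\big).$$
The quantity $(\alpha-1)(t-t_1)-y_I(t)$ is negative at $t_1$ and, if $t_f<\infty$, positive at $t_f$. It vanishes in between, and there $|D-I|\le r$. Hence the play is not safe. ∎

## IV. Phase II: Observation Phase

**Lemma 3.** Suppose that the Intruder first reaches $\mathcal T$, uncaptured, when $z=\zeta$. Let $\tau\ge0$.

(a) If $n\cdot\zeta\ge r+l\sigma(n)+\tau(\alpha-|n_1|)$, the Intruder ensures $J=\tau$ by using $u^{\rm run}(n)$ for time $\tau$ and $u^{\rm down}(n)$ afterwards.

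(b) If $U_l(\zeta)\le\tau$, the Defender can ensure $J\le\tau$.

*Proof.* (a) By Lemma 1(b), $n\cdot z\ge r+y_I\sigma(n)$ along both legs. Lemma 1(c) excludes capture.

(b) For $\tau=0$, apply (3) and Lemma 2. For $\tau>0$, (3) provides $v_\pm\in\alpha B$ with $\zeta+\tau(v_\pm\mp\mathbf i)\in K(l)$. The Defender uses
$$v=\begin{cases}\dfrac{1+u_1}{2}\,v_++\dfrac{1-u_1}{2}\,v_-,& I\in\mathcal T,\\[2mm] u_1\mathbf i,& I\notin\mathcal T.\end{cases}\tag{4}$$
If the time spent in $\mathcal T$ never reaches $\tau$, there is nothing to prove. Otherwise, at the first instant when it does, $y_I\ge l$ and
$$z=\zeta+\Lambda\tau(v_+-\mathbf i)+(1-\Lambda)\tau(v_-+\mathbf i).\tag{5}$$
Here $\Lambda\in[0,1]$ is the mean of $(1+u_1)/2$ over the time spent in $\mathcal T$. By convexity $z\in K(l)$, and Lemma 2 applies. ∎

## V. Phase I: Approach Phase

### A. Value and Equilibrium Strategies

**Theorem 1.** If $z^0\in\operatorname{int}K(l+h)$, the Defender can ensure that no safe play meets $\mathcal T$. Otherwise the game has the Value
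$$V=\min_{e\in E}U_l(z^0-he)\ \ge0.\tag{6}$$

*Proof.* Define $V$ by the minimum in (6), and let $e$ attain it. Since $\operatorname{int}K(l)+hE=\operatorname{int}K(l+h)$, (2) shows that $V<0$ exactly when $z^0\in\operatorname{int}K(l+h)$.

Until the Intruder first reaches $\mathcal T$, the Defender uses
$$v=u_1\mathbf i-u_2e,\tag{7}$$
which is admissible by Lemma 1(a). Then $z=z^0-(y_I-y_I^0)e$, so the Intruder can only arrive with $z=z^0-he$. If $V<0$, Lemma 2 makes the play unsafe. If $V\ge0$, Lemma 3(b) gives $J\le V$.

For the Intruder's guarantee, let $V\ge0$. The open convex set $\{U_l<V\}$ contains $\operatorname{int}K(l)$ and is disjoint from $z^0-hE$. Separating the two sets gives $n$ such that
$$n\cdot\zeta<\gamma:=n\cdot z^0-h\sigma(n)\quad\text{whenever }U_l(\zeta)<V.\tag{8}$$
In particular $\gamma\ge r+l\sigma(n)$. Under $u^{\rm up}(n)$, Lemma 1(b) gives
$$n\cdot z\ge\gamma+(l-y_I)\sigma(n)\ge r+y_I\sigma(n).$$
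The Intruder therefore reaches $\mathcal T$ uncaptured, with $n\cdot z\ge\gamma$. By (8), $U_l(z)\ge V$ at that moment. It now reads $z$, chooses a maximizing direction in (1), and applies Lemma 3(a) with $\tau=V$. ∎

**Remark 1.** For $r=0$, the condition $z^0\notin\operatorname{int}K(l+h)$ reads
$$l-\frac12\left(y_I^0+\sqrt{\frac{(x_I^0-x_D^0)^2}{\alpha^2-1}+\frac{(y_D^0)^2}{\alpha^2}}\right)\le0 .$$
The left side is the Value function of [1, Theorem 2]. Thus Theorem 1 recovers the approach-phase barrier of [1] and extends it to positive capture radii.

### B. The Open-Loop Solution

From now on, assume that $z^0\notin\operatorname{int}K(l+h)$. Let $V^{\rm ol}$ be the largest payoff that the Intruder can ensure with an input fixed in advance. This corresponds to the construction in [1], where the Defender travels straight to the retreat point.

**Proposition 1.** $V^{\rm ol}=U_{l+h}(z^0)$.

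*Proof.* Let $n$ attain the maximum defining $U_{l+h}(z^0)$. By Lemmas 1 and 3(a), the legs $u^{\rm up}(n)$, $u^{\rm run}(n)$, $u^{\rm down}(n)$ ensure this payoff.

Conversely, suppose that a fixed path meets $\mathcal T$ and is safe against every Defender input. Then $|D^0-I(t)|>r+\alpha t$ for $t<t_f$, and so $|D^0-I(t_f)|\ge r+\alpha t_f$. Taking $n$ along $D^0-I(t_f)$ gives
$$n\cdot z^0-r\ge\int_0^{t_f}(\alpha+n_1u_1)\,dt .$$
Inside $\mathcal T$ we bound the integrand below by $\alpha-|n_1|$. Outside $\mathcal T$ we bound it below by $\sigma(n)|u_2|$, using Lemma 1(a). The vertical distance traveled outside $\mathcal T$ is at least $l+h$. Hence
$$n\cdot z^0-r\ge(\alpha-|n_1|)J+(l+h)\sigma(n),$$
and so $J\le U_{l+h}(z^0)$. ∎

Formula (6) is a minimum over $e$ of a maximum over $n$. Reversing their order gives $V^{\rm ol}$, so $0\le V^{\rm ol}\le V$.

### C. Explicit Solution and State Space Partitioning

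By mirror symmetry, assume $z^0=(x,d)$ with $x\ge0$ and $d>0$. For $s\in[0,1]$, put
$$n(s)=(s,\sqrt{1-s^2}),\quad \sigma_s=\sqrt{\alpha^2-s^2},\quad e(s)=\frac{\big((\alpha^2-1)s,\ \alpha^2\sqrt{1-s^2}\big)}{\sigma_s}.$$
Then $e(s)$ is the point of $\partial E$ with outer normal $n(s)$. For $0\le q<1/\alpha$, put
$$\hat\tau(q)=\frac{q}{1-\alpha q}\Big(r+\frac{l(\alpha^2-1)}{\sigma_q}\Big),\qquad \hat d(q)=\frac{\sqrt{1-q^2}}{1-\alpha q}\Big(r+\frac{l\alpha(\alpha-q)}{\sigma_q}\Big).$$
The function $\hat\tau$ increases strictly from $0$ to $\infty$. Define
$$\Omega=\big\{(0,\hat d(q))+h\,e(s):\ 0\le s<q<1/\alpha\big\}.\tag{9}$$

**Theorem 2.** If $z^0\notin\Omega$, then $V=V^{\rm ol}$. If $z^0\in\Omega$ has parameters $(s,q)$, then
$$V=\hat\tau(q)>V^{\rm ol},$$
and the following unit-speed strategy is optimal for the Intruder:

1. Climb to $\mathcal T$ with velocity $u^{\rm up}(n(s))$.
2. Read the sign of $x_D-x_I$, and run along $\partial\mathcal T$ away from that side for time $\hat\tau(q)$.
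3. Descend to $\mathcal R$, keeping the same horizontal direction, with horizontal speed $q/\alpha$.

*Proof.* *The corner of a level set.* Fix $q\in(0,1/\alpha)$, and set $\tau=\hat\tau(q)$, $c=(0,\hat d(q))$ and $n^\pm=(\pm q,\sqrt{1-q^2})$. Substitution gives
$$c+\tau\mathbf i=(r+\alpha\tau)\,n(q)+l\,e(q).\tag{10}$$
Take the inner product with $n$ when $n_1\ge0$, and use symmetry when $n_1<0$. This yields
$$n\cdot c\le r+l\sigma(n)+\tau(\alpha-|n_1|),\quad\text{with equality exactly for }n=n^\pm.\tag{11}$$
Thus $U_l(c)=\tau$, and both $n^+$ and $n^-$ support the convex set $C=\{U_l\le\tau\}$ at $c$.

*States in $\Omega$.* Let $z^0=c+he(s)$ with $s<q$. Then $V\le U_l(c)=\tau$. Consider the half-plane
$$H=\{\zeta:n(s)\cdot(\zeta-c)\ge0\},$$
which contains $z^0-hE$. We have $n^\pm=a\,n(s)+b_\pm\mathbf i$, where $a=\sqrt{(1-q^2)/(1-s^2)}\in(0,1)$ and $b_\pm=\pm q-as$. In particular $b_-<0<b_+$.

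For $\zeta\in H$, choose the sign $\pm$ to be that of $\zeta_1$. Then $n^\pm\cdot(\zeta-c)\ge b_\pm\zeta_1\ge0$. By the equality case of (11), this $n^\pm$ satisfies the hypothesis of Lemma 3(a). Hence $U_l\ge\tau$ on $H$. It follows that $V=\tau$, that $n(s)$ satisfies (8), and that the stated strategy is optimal.

Next, $n\cdot z^0\le n\cdot c+h\sigma(n)$, with equality only for $n=n(s)$. For that direction (11) is strict. Every quotient in the maximum defining $U_{l+h}(z^0)$ is therefore less than $\tau$, so $V^{\rm ol}<\tau$.

*All other states.* Let $z^0\notin\Omega$. If $V=0$, then $V^{\rm ol}=0$. Otherwise choose $q$ with $\tau=\hat\tau(q)=V$. Let $e$ attain (6), put $\zeta=z^0-he$, and take $n$ from (8). The set $C$ is the closure of $\{U_l<\tau\}$ and contains $\zeta$. So (8) implies that $e$ and $\zeta$ maximize the inner product with $n$ over $E$ and $C$, respectively.

After reflecting coordinates, which changes neither $V$ nor $V^{\rm ol}$, we may assume $n=n(s)$ and $e=e(s)$. If $s<q$, then $n(s)$ is a positive combination of $n^+$ and $n^-$, which forces $\zeta=c$. The reflected state $c+he(s)$ lies in the first quadrant, so it equals $(x,d)$. This contradicts $z^0\notin\Omega$.

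Hence $s\ge q$. By (10) and monotonicity in $s$, the point
$$p=(r+\alpha\tau)n(s)+le(s)-\tau\mathbf i$$
has $p_1\ge0$. The set $K(l)+\alpha\tau B$ contains $p+\tau\mathbf i$. It is convex and symmetric about the vertical axis, so it also contains $p-\tau\mathbf i$. By (3), $p\in C$. Therefore
$$n\cdot z^0\ge n\cdot p+h\sigma_s=r+(l+h)\sigma_s+\tau(\alpha-s),$$
which gives $V^{\rm ol}\ge V$. ∎

**Remark 2.** Since $U_l(0,\hat d(q))=\hat\tau(q)$, the continuous function $\hat d$ is injective. It therefore increases from $r+\alpha l$ to $\infty$. Solving (9) for the parameters gives
$$s=\frac{\alpha x}{\sqrt{x^2+h^2(\alpha^2-1)^2}},\qquad \hat d(q)=d-\alpha\sqrt{h^2-\frac{x^2}{\alpha^2-1}} .$$
With this $s$, the state lies in $\Omega$ exactly when
$$x<h\sqrt{\frac{\alpha^2-1}{\alpha^2+1}}\quad\text{and}\quad d>\hat d(s)+\alpha\sqrt{h^2-\frac{x^2}{\alpha^2-1}} .$$
Together with its mirror image, $\Omega$ is an unbounded open set.

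**Remark 3.** For $0<y_I<l$, the HJI equation is $|(V_{z_1},V_{y_I})|=\alpha|\nabla_zV|$. The function $V^{\rm ol}=U_{2l-y_I}(z)$ is a maximum of affine functions with gradients proportional to $(n,\sigma(n))$, and each of these solves the equation. So $V^{\rm ol}$ satisfies the HJI equation wherever it is differentiable, although it is not the Value on $\Omega$. This does not affect the closest-approach result of [1].

### D. The Largest Gain from Feedback

**Theorem 3.** For all $\alpha>1$, $r\ge0$ and $z^0\notin\operatorname{int}K(l+h)$,
$$V\le\sqrt{1+h/l}\;V^{\rm ol}\le\sqrt2\,V^{\rm ol},\qquad V-V^{\rm ol}\le h\,\frac{\sqrt{\alpha^2+1}-\alpha}{\sqrt{\alpha^2-1}} .$$
Already for $r=0$, the additive bound is best possible for each $\alpha$, and $\sqrt{1+h/l}$ is the best factor valid for all $\alpha$.

*Proof.* Put $\varepsilon=\sqrt{\alpha^2-1}$ and, for $k\ge0$,
$$\rho(k)=\sqrt{1+k^2},\qquad w(k)=\sqrt{\alpha^2+\varepsilon^2k^2},\qquad \omega(k)=\alpha\rho(k)-k .$$
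The function $\omega$ has minimum $\varepsilon$, attained only at $k=1/\varepsilon$. Writing $n=(k,1)/\rho(k)$ in (1) gives, for $x,d\ge0$,
$$U_L(x,d)=\sup_{k\ge0}\frac{kx+d-r\rho(k)-Lw(k)}{\omega(k)}.\tag{12}$$

By Theorem 2, it suffices to consider $z^0\in\Omega$. Let $k_s=s/\sqrt{1-s^2}$ and $k_q=q/\sqrt{1-q^2}$, so that $k_s<k_q<1/\varepsilon$. From (9) and the equality case of (11),
$$k_sx+d=h\,w(k_s)+r\rho(k_q)+l\,w(k_q)+V\omega(k_q).$$
For every $k\in[k_s,k_q]$, (12) therefore yields
$$V^{\rm ol}\omega(k)\ge V\omega(k_q)+l\,w(k_q)+h\,w(k_s)-(l+h)w(k).\tag{13}$$

*Additive bound.* Take $k=k_q$ in (13), and use $w(k_q)\le\sqrt{\alpha^2+1}$, $w(k_s)\ge\alpha$ and $\omega(k_q)\ge\varepsilon$.

*Multiplicative bound.* We first show that $G=\omega^2(w-\alpha)$ is increasing. For $k>0$ and $p=k/\rho(k)\in(0,1)$,
$$k(\log G)'=\frac{2\big(\alpha(1+p^2)-2p\big)}{\alpha-p}-\Big(1-\frac\alpha w\Big).$$
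The first term is at least $4(\alpha-1)p/(\alpha-p)$, and hence at least $4\varepsilon^2p^2/(\alpha^2-p^2)$. The subtracted term is at most $1-\alpha^2/w^2=\varepsilon^2p^2/(\alpha^2-p^2)$. Thus $G'>0$.

Now choose $k\in[k_s,k_q]$ with $(l+h)w(k)=l\,w(k_q)+h\,w(k_s)$. Then
$$w(k)-\alpha\ge\frac{l}{l+h}\big(w(k_q)-\alpha\big).$$
Since $G(k)\le G(k_q)$, we get $\omega(k)\le\sqrt{1+h/l}\;\omega(k_q)$. The bound follows from (13).

*Sharpness.* Let $r=x=0$ and $d=\alpha(l+h)+\delta$ with $\delta>0$. This state lies in $\Omega$ with $s=0$. Hence $V=f(l)$ and $V^{\rm ol}=f(l+h)$, where
$$f(L)=U_L(0,\alpha L+\delta)=\max_{k\ge0}\frac{\delta-L(w(k)-\alpha)}{\omega(k)} .$$
As $\delta\to\infty$, the maximizer tends to $1/\varepsilon$, so
$$\varepsilon f(L)=\delta-L\big(\sqrt{\alpha^2+1}-\alpha\big)+o(1).$$
The additive bound is therefore attained in the limit.

For the ratio, substitute $k=\xi/\varepsilon$:
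$$\varepsilon f(L)=\max_{\xi\ge0}\Big(\delta-L\big(\sqrt{\alpha^2+\xi^2}-\alpha\big)\Big)\frac{\alpha\sqrt{\varepsilon^2+\xi^2}+\xi}{\alpha^2+\xi^2}.$$
The first factor is positive only on a bounded interval. By uniform convergence there,
$$\lim_{\alpha\downarrow1}\varepsilon f(L)=\max_{\xi\ge0}\frac{2\xi\big(\delta-L(\sqrt{1+\xi^2}-1)\big)}{1+\xi^2}.$$
Set $\xi=t\sqrt\delta$ and let $\delta\downarrow0$. The right side is asymptotic to
$$\delta^{3/2}\max_{t\ge0}(2t-Lt^3)=\frac43\sqrt{\frac2{3L}}\;\delta^{3/2}.$$
Thus $f(l)/f(l+h)$ tends to $\sqrt{1+h/l}$ in the iterated limit. This factor tends to $\sqrt2$ as $y_I^0\downarrow0$. ∎

## VI. Several Defenders with a Common Initial Position

Now let $m$ Defenders, each with maximum speed $\alpha$ and capture radius $r$, start at $D^0$. A play is safe if it is safe with respect to each of them.

**Theorem 4.** If $z^0\notin\operatorname{int}K(l+h)$, the Value of this game is $V^{\rm ol}$ for every $m\ge2$.

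*Proof.* The path of Proposition 1 is safe against every Defender starting at $D^0$, so the Intruder ensures $\tau:=V^{\rm ol}$. If $\tau=0$, then $V=0$ by Theorem 3, and one Defender suffices.

Let $\tau>0$. By (3), there are $v_\pm\in\alpha B$, $b_\pm\in rB$ and $e_\pm\in E$ such that
$$z^0+\tau(v_\pm\mp\mathbf i)=b_\pm+(l+h)e_\pm .$$
In Phase I, two Defenders $D_+$ and $D_-$ use (7) with $e_+$ and $e_-$, respectively. In Phase II, both use (4) with the same pair $v_\pm$. Identity (5) holds for both with the same $\Lambda$, because $\Lambda$ depends only on the Intruder's input. If the time spent in $\mathcal T$ reaches $\tau$, their reduced states at that instant are
$$z_\pm=b+(l+h)\big(\Lambda e_++(1-\Lambda)e_-\big)-he_\pm,$$
where $b=\Lambda b_++(1-\Lambda)b_-\in rB$.

Suppose that $\Lambda\ge1/2$. Since $h<l$, the coefficients of $e_+$ and $e_-$ in $z_+$ are nonnegative and sum to $l$. Hence $z_+\in K(l)$. Likewise, $z_-\in K(l)$ if $\Lambda\le1/2$. The corresponding Defender applies Lemma 2, which gives $J\le\tau$. ∎

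Thus a second Defender helps exactly on $\Omega$ and its mirror image, and a third never helps. Two suffice because the Intruder has farther to descend than to climb.

## VII. Numerical Example

Take $\alpha=1.2$, $l=1$, $r=0$, $I^0=(0,0.1)$ and $D^0=(0,3)$. Remark 2 gives $s=0$ and $\hat d(q)=1.92$, so $q\approx0.586$ and $V\approx0.828$. In equilibrium the Intruder climbs vertically while the Defender descends vertically, and the Intruder chooses a side only on reaching $\mathcal T$.

Formula (12) gives $V^{\rm ol}\approx0.754$. The single left-or-right observation therefore lengthens the stay by about ten percent. A second Defender starting at $(0,3)$ reduces the stay to $V^{\rm ol}$ again.

## VIII. Conclusion

We solved the observation-time game for an Intruder that starts between half-planar target and retreat regions. Feedback improves on the open-loop solution exactly on an explicit region, by a factor of at most $\sqrt2$, and one binary observation secures the whole gain. Our Defender strategies use the Intruder's current velocity. Pure position feedback, Defenders with different initial positions, and rewards that vary gradually with height remain to be studied.
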